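# Worst-Case Bounds on the Number of Codes That Replace Access to Side Information During Encoding under Quadratic Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to value a feature of a coding system is to count how many systems without it are needed to do the same job. Iriyama showed that, in lossless coding of general sources, polynomially many codes whose encoders cannot see the side information match one code whose encoder can, when only one of them has to succeed. We ask how much of this survives for blocks of $n$ real samples under quadratic distortion. Performance is the probability of excess distortion, and we take the worst case over general sources and coding rates.

If $k\to\infty$ and $\log k=o(n)$, then $k$ codes of the same size match the informed code once the distortion level is multiplied by $(1+o(1))\,n/(8\log k)$, and the constant $8$ is optimal. A single code that is $k^4$ times larger has the same threshold. If neither size nor distortion is relaxed, the number of codes needed lies between $(5/4)^{n/2+o(n)}$ and $(4/3)^{n/2+o(n)}$. The second value is exact when each encoder must know the output of its decoder. The lower bounds use sources that are not memoryless.

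## I. Introduction

This paper concerns fixed-length lossy source coding with side information. As in Iriyama [1], an $A_n$-code uses the side information in both encoding and decoding, and a $B_n$-code uses it in decoding only. Several $B_n$-codes succeed together if at least one of them succeeds.

For lossless coding, Theorem 3 of [1] says that $[n^s]$ additional $B_n$-codes, $s>1$, attain the reliability function of $A_n$-codes at its continuity points. The last section of [1] extends the general formula for $A_n$-codes to lossy coding, but does not count $B_n$-codes there.

Suppose that the distortion is quadratic and the encoder loses its access to the side information. We may compensate in three ways:

- (a) use $k$ $B_n$-codes instead of one;
- (b) multiply the size of each code by $L$;
- (c) multiply the permitted distortion by $\lambda$.

We ask which triples $(k,L,\lambda)$ are enough for every general source and every coding rate. The answer is governed by
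$$
\omega_n(k,L)=\sqrt{k^{2/n}-1}+\sqrt{(kL)^{2/n}-1}. \tag{1.1}
$$
When $kL\to\infty$ and $\omega_n\le 3/2$, the threshold for $\lambda$ lies asymptotically between $\omega_n^{-2}$ and $k^{2/n}\omega_n^{-2}$ (Theorem 1). The two bounds agree whenever $k$ is subexponential. In particular, $n^s$ codes of unchanged size need $\lambda\sim n/(8s\log n)$ (Theorem 2). For $L=\lambda=1$, the exponential growth rate of $k$ lies between $\frac12\log\frac54$ and $\frac12\log\frac43$ (Theorem 3). We close this last gap only under a common reconstruction constraint.

It is already known in substance that polynomially many codes can fail in lossy coding. For a finite memoryless source with a Wyner–Ziv rate loss [2], this follows from a union bound and the exponential strong converse of Oohama [3], whose exact exponent is due to Watanabe [4]. Those exponents depend on the source and do not distinguish between subexponential values of $k$. The closest worst-case result known to us is Zamir's upper bound of half a bit on the rate loss of one code for memoryless sources [5]. What is new here is the worst-case dependence on the number of codes, and above all the lower bound.

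Section II states the asymptotic results. Section III gives the two bounds at a fixed block length from which they follow. Section IV contains the proofs, and Section V lists what remains open.

## II. Results for $A_n$-codes and $B_n$-codes

A general source is any sequence $\{(X^n,Y^n)\}_{n\ge1}$ in which $X^n$ takes values in $\mathbb R^n$ and the side information $Y^n$ takes values in a measurable space $\mathcal Y^n$. All maps are measurable, logarithms are natural, $|\cdot|$ is the Euclidean norm, and $[\cdot]$ is the integer part.

An $A_n$-code $c=(\varphi,\psi)$ of size $M$ consists of maps
$$
\varphi:\mathbb R^n\times\mathcal Y^n\to\{1,\dots,M\},\qquad \psi:\{1,\dots,M\}\times\mathcal Y^n\to\mathbb R^n .
$$
We write $c(x,y)=\psi(\varphi(x,y),y)$. The code *succeeds at level $D$* on $(x,y)$ if $|x-c(x,y)|^2\le nD$. It is a $B_n$-code if $\varphi$ does not depend on $y$. The rate of a sequence of sizes $M_n$ is $\limsup\frac1n\log M_n$.

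The encoder of an $A_n$-code can compute the output of its decoder. Asking the same of a $B_n$-code is Steinberg's common reconstruction constraint [6]. A *$\bar B_n$-code* is a $B_n$-code together with a map $q:\mathbb R^n\to\mathbb R^n$. It succeeds if the $B_n$-code succeeds and $c(x,y)=q(x)$.

Let $e_A(M,D)$ be the infimum of the probability of failure at level $D$ over $A_n$-codes of size at most $M$. Let $e_B(M,D;k)$ be the infimum of the probability that all codes fail, over collections of at most $k$ $B_n$-codes of size at most $M$ each. Define $e_{\bar B}(M,D;k)$ in the same way, so that $e_B\le e_{\bar B}$. The codes may depend on the source distribution. Our $k$ counts all the codes, whereas [1] counts the additional ones.

**Definition 1.** A sequence $(k_n,L_n,\lambda_n)$ is *$B$-sufficient* if
$$
\limsup_{n\to\infty}\{e_B(L_nM_n,\lambda_nD;k_n)-e_A(M_n,D)\}\le0
$$
for every general source, every $D>0$ and every sequence $M_n$ of finite rate. It is *$B$-deficient* if for every $D>0$ there are a general source and a sequence $M_n$ of finite rate with
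$$
e_A(M_n,D)=0\ \text{ for all }n,\qquad e_B(L_nM_n,\lambda_nD;k_n)\to1 .
$$
The terms *$\bar B$-sufficient* and *$\bar B$-deficient* are defined with $e_{\bar B}$ in place of $e_B$.

Our main result is the following.

**Theorem 1.** Let $k_n\ge1$ be integers and $L_n\ge1$ real numbers. Suppose that $k_nL_n\to\infty$ and that $\omega_n=\omega_n(k_n,L_n)\le3/2$ for large $n$. Let $0<\eta<1$.

1. The sequence $(k_n,L_n,(1-\eta)\omega_n^{-2})$ is $B$-deficient.
2. The sequence $(k_n,L_n,(1+\eta)k_n^{2/n}\omega_n^{-2})$ is $\bar B$-sufficient, and hence $B$-sufficient.
3. The sequence $(k_n,L_n,(1-\eta)k_n^{2/n}\omega_n^{-2})$ is $\bar B$-deficient.

Within this range, the threshold is determined for $\bar B_n$-codes in all cases, and for $B_n$-codes when $\log k_n=o(n)$. We now look separately at an unchanged coding rate and an unchanged distortion level.

### A. Unchanged coding rate

**Theorem 2.** Let $k_n\ge1$ be integers and $L_n\ge1$ real numbers with $k_nL_n\to\infty$ and $\log(k_nL_n)=o(n)$. Put
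$$
\lambda_n^*=\frac{n}{2\left(\sqrt{\log k_n}+\sqrt{\log(k_nL_n)}\right)^2}. \tag{2.1}
$$
For every $0<\eta<1$, the sequence $(k_n,L_n,(1+\eta)\lambda_n^*)$ is $B$-sufficient and $(k_n,L_n,(1-\eta)\lambda_n^*)$ is $B$-deficient.

For $L_n=1$, formula (2.1) gives $n/(8\log k_n)$. For $k_n=1$ it gives $n/(2\log L_n)$. In this worst-case sense, $k$ codes of size $M$ are worth one code of size $k^4M$.

**Remark 1.** A class of codes is called subadditive in [1] if the union of the success sets of two codes is always the success set of one code whose size is at most the sum of their sizes. Lossy $A_n$-codes have this property [1, Section V]. Lossy $B_n$-codes do not, even approximately.

To see this, fix $1\le t<4$ and $2t<u<8$, and take $k_n=n$ and $\lambda_n=n/(u\log n)$. By Theorem 2, $(1,k_n^t,\lambda_n)$ is $B$-deficient and $(k_n,1,\lambda_n)$ is $B$-sufficient. So there are a source and distortion levels at which some $k_n$ codes of size $M_n$ succeed with probability tending to one, while every single $B_n$-code of size $k_n^tM_n$ succeeds with probability tending to zero. □

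### B. Unchanged distortion level

**Theorem 3.** Let $\kappa>0$. The sequence $([e^{n\kappa}],1,1)$ is

1. $B$-deficient if $\kappa<\frac12\log\frac54$;
2. $\bar B$-sufficient, and hence $B$-sufficient, if $\kappa>\frac12\log\frac43$;
3. $\bar B$-deficient if $\kappa<\frac12\log\frac43$.

The two constants are about $0.161$ and $0.208$ bit.

Next we turn to reliability functions, the criterion used in Theorem 3 of [1]. Let $\rho_A(R,D)$ be the supremum of $\liminf\frac1n\log(1/\varepsilon_n)$ over sequences of $A_n$-codes of rate at most $R$, where $\varepsilon_n$ is the probability of failure at level $D$. Define $\rho_B(R,D;k_n)$ likewise for collections of $k_n$ $B_n$-codes, with the rate computed from the largest size in the collection.

**Theorem 4.** Let $\kappa,\Delta\ge0$, $s>1$ and $D>0$. Put $k_n=[n^se^{n\kappa}]$ and
$$
w=w(\kappa,\Delta)=\sqrt{e^{2\kappa}-1}+\sqrt{e^{2(\kappa+\Delta)}-1}.
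$$

1. If $w>e^\kappa$, then $\rho_B(R+\Delta,D;k_n)\ge\rho_A(R,D)$ for every general source and every $R>0$. This holds even with $\bar B_n$-codes.
2. If $w<1$, there are a general source and a rate $R$ such that $\rho_A(\cdot,D)=\infty$ on a neighborhood of $R$, while any $k_n$ $B_n$-codes of rate at most $R+\Delta$ succeed at level $D$ with exponentially small probability.
3. If $w<e^\kappa$, the conclusion of part 2 holds for $\bar B_n$-codes.

**Remark 2.** Part 2 with $\kappa=\Delta=0$ shows that none of Theorems 2–4 of [1], which are stated for lossless coding, extends to quadratic distortion. For $\kappa=0$, parts 1 and 2 meet at $\Delta=\frac12\log2$. This is the half bit in Zamir's bound [5], and for general sources polynomially many codes save no part of it. Our example is not memoryless, so it does not show that Zamir's bound is tight for memoryless sources. □

## III. Results for a fixed block length

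In this section $n$ is fixed and we write $(X,Y)$ for $(X^n,Y^n)$. Theorem 2 covers numbers of codes that grow arbitrarily slowly, so the bounds must not lose any factor that grows with $n$.

**Theorem 5.** Let $0<\eta\le1/2$, $\epsilon=\eta/12$, $R\ge\log(32/\epsilon^2)$ and $D>0$. Put $M=\lceil e^{nR}\rceil$. Let $k,L\ge1$ be real numbers such that $\omega=\omega_n(k,L)\in(0,3/2]$.

1. There is a pair $(X,Y)$ with $e_A(M,D)=0$ and
$$
1-e_B\big(LM,(1-\eta)\omega^{-2}D;k\big)\le C\,e^{-n\epsilon^2\omega^2/8}, \tag{3.1}
$$
where $C$ depends only on $\eta$ and $R$.
2. There is a pair $(X,Y)$ with $e_A(M,D)=0$ and
$$
1-e_{\bar B}\big(LM,(1-\eta)k^{2/n}\omega^{-2}D;k\big)\le 4\,e^{-n\epsilon^2\omega^2/4}. \tag{3.2}
$$

In part 1 the side information is a list of $M$ random centers, and $X$ lies near one of them. The density of the centers is the important choice. They are dense enough that a message rarely identifies the right center, and sparse enough that no reproduction serves many centers at once.

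**Theorem 6.** Let $a,b\ge0$ and $\delta>n^{-1/2}$ satisfy $a+b>2\delta$. Let $L\ge1$ and $\lambda\ge(1+a^2)/(a+b-2\delta)^2$, and put
$$
p=\frac{1-1/(n\delta^2)}{(1+a^2)^{n/2}+2(1+b^2)^{n/2}/L}. \tag{3.3}
$$
Then for every $(X,Y)$, every $D>0$ and all positive integers $M$ and $k$,
$$
e_{\bar B}(LM,\lambda D;k)\le e_A(M,D)+(1-p)^k. \tag{3.4}
$$

**Remark 3.** Theorem 6 combines known tools. These are random partitions by balls [7], different radii for the two parties, as in asymmetric nearest-neighbor search [8], and the Poisson matching method of Li and Anantharam [9], which is also used in [4].

The proof of Theorem 5 splits conditional probabilities into large and small ones. Guruswami and Radhakrishnan [10] use such a split, together with hypercontractivity, for agreement distillation, and part 2 is a Euclidean counterpart of their bound. Part 1 needs a further argument, because the decoder can choose its output after seeing the centers. Sources built from a channel codeword and noise occur in Merhav and Ziv [11]. □

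## IV. Proofs

### A. Proofs of results for a fixed block length

By scaling $\mathbb R^n$ we assume that $nD=1$. Let $S(x,r)$ be the closed ball with center $x$ and radius $r$. Let $\operatorname{vol}$ be Lebesgue measure, normalized so that $\operatorname{vol}S(x,r)=r^n$. All integrals over $\mathbb R^n$ refer to this measure. For a measurable set $F$ of finite volume put
$$
h_F(v)=\operatorname{vol}(F\cap S(v,1)),\qquad\text{so that}\qquad\int h_F=\operatorname{vol}F .
$$

We need two geometric lemmas, which are proved in the appendices.

**Lemma 1.** Let $k>1$ and $L\ge1$ satisfy $\omega=\omega_n(k,L)<2$. Let $F$ have finite volume, and put
$$
\theta_F=\frac1{kL}\max\Big\{1,\frac{\omega^n\operatorname{vol}F}{k}\Big\}.
$$
Then
$$
\int_{\{h_F>\theta_F\}}h_F\le\frac{\operatorname{vol}F}{k}.
$$

**Lemma 2.** Let $a,b\ge0$ and $\delta>0$ satisfy $a+b>2\delta$, and put $\sigma=1/(a+b-2\delta)$. If $|x-v|\le1$, then
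$$
\operatorname{vol}\Big(S\big(x,\sigma\sqrt{1+a^2}\big)\cap S\big(v,\sigma\sqrt{1+b^2}\big)\Big)\ge\sigma^n\Big(1-\frac1{n\delta^2}\Big).
$$

*Proof of Theorem 5.* Put
$$
\bar k=k(1+\epsilon^2\omega^2)^{n/2}>1,\qquad\bar\omega=\omega_n(\bar k,L).
$$
Let $t\le3/2$ be either of the two square roots in (1.1). Replacing $k$ by $\bar k$ changes $t^2$ to $t^2+(1+t^2)\epsilon^2\omega^2$, which is at most $(t+2\epsilon\omega)^2$. Using also $\log(1+x)\ge x/2$ on $[0,1]$, we get
$$
\omega\le\bar\omega\le(1+4\epsilon)\omega<2,\qquad k/\bar k\le e^{-n\epsilon^2\omega^2/4}. \tag{4.1}
$$
Throughout this proof, Lemma 1 and its threshold $\theta_F$ are used with $(\bar k,\bar\omega)$ in place of $(k,\omega)$.

*Part 1: the source.* Define $G$ by
$$
G^n=M\bar kL\,\bar\omega^{-n}. \tag{4.2}
$$
We have $e^R\le M^{1/n}\le2e^R$ and $1\le(\bar kL)^{1/n}\le\sqrt{1+\bar\omega^2}<3$. Therefore
$$
\frac{e^R}{2\omega}\le G\le\frac{6e^R}{\omega}. \tag{4.3}
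$$
Let $W_1,\dots,W_M$ be uniform on $S(0,G)$, let $J$ be uniform on $\{1,\dots,M\}$, and let $Z$ be uniform on $S(0,1)$, all independent. Put
$$
Y=(W_1,\dots,W_M),\qquad X=W_J+Z .
$$
An encoder that sees $Y$ can send the least $j$ with $|X-W_j|\le1$. Hence $e_A(M,D)=0$.

A $B_n$-code succeeds if its output is within distance $r=\sqrt{1-\eta}/\omega$ of $X$. Put $r'=(1+\epsilon)r$. Since $\sqrt{1-\eta}\le e^{-6\epsilon}$, (4.1) gives
$$
r'\bar\omega\le e^{-6\epsilon}(1+\epsilon)(1+4\epsilon)\le e^{-\epsilon}. \tag{4.4}
$$

*A typical region.* Let $\Gamma=S(0,\sqrt{G^2+1+2G\omega})$ and $\Xi=\operatorname{vol}\Gamma/G^n\ge1$. By (4.3) and the choice of $R$,
$$
\log\Xi\le\frac n2\Big(\frac1{G^2}+\frac{2\omega}G\Big)\le4n\omega^2e^{-R}\le\frac{n\epsilon^2\omega^2}8. \tag{4.5}
$$
If $X\notin\Gamma$, then $\langle W_J,Z\rangle>G\omega$, so the component of $Z$ along $W_J$ exceeds $\omega$. This is impossible for $\omega\ge1$. For $\omega<1$ it confines $Z$ to a cap that lies in a ball of radius $\sqrt{1-\omega^2}$. In both cases
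$$
P(X\notin\Gamma)\le e^{-n\omega^2/2}. \tag{4.6}
$$

*One code.* Fix a $B_n$-code $(\varphi,\psi)$ of size at most $LM$. Put $F_m=\varphi^{-1}(m)\cap\Gamma$, $h_m=h_{F_m}$ and $\theta_m=\theta_{F_m}$. These objects do not depend on $Y$. By (4.2),
$$
\sum_m\theta_m\le\frac1{\bar kL}\Big(LM+\frac{\bar\omega^n\operatorname{vol}\Gamma}{\bar k}\Big)=\frac{M(1+\Xi)}{\bar k}\le\frac{2M\Xi}{\bar k}. \tag{4.7}
$$
Let $\pi$ be the probability that the code succeeds and $X\in\Gamma$. Conditioning on $Y$ gives
$$
\pi=\frac1M\,E\sum_m\sum_{j=1}^M\operatorname{vol}\big(F_m\cap S(\psi(m,Y),r)\cap S(W_j,1)\big). \tag{4.8}
$$
Write $\pi=\pi_1+\pi_2$, where $\pi_1$ collects the terms with $h_m(W_j)>\theta_m$ and $\pi_2$ collects the others. The $(m,j)$ term is at most $h_m(W_j)$, and $W_j$ has density at most $G^{-n}$. Lemma 1 therefore gives
$$
\pi_1\le\frac1{G^n}\sum_m\int_{\{h_m>\theta_m\}}h_m\le\frac{\Xi}{\bar k}. \tag{4.9}
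$$

To bound $\pi_2$ we maximize over the output of the decoder. A term of (4.8) vanishes unless $\psi(m,Y)\in S(0,G+1+r)$. Let $\mathcal N$ be a maximal $\epsilon r$-separated subset of this ball. Since $r\ge1/(2\omega)\ge1/3$, (4.3) gives $(G+1+r)/r\le16e^R$. Comparing volumes,
$$
\#\mathcal N\le\Big(1+\frac{2(G+1+r)}{\epsilon r}\Big)^n\le\Big(\frac{33e^R}{\epsilon}\Big)^n .
$$
Every ball $S(\psi(m,Y),r)$ that contributes to (4.8) lies in $S(z,r')$ for some $z\in\mathcal N$. Define
$$
\zeta_{mzj}=\frac{\mathbf 1\{h_m(W_j)\le\theta_m\}}{\theta_m}\operatorname{vol}\big(F_m\cap S(z,r')\cap S(W_j,1)\big).
$$
Then
$$
\pi_2\le\frac1M\sum_m\theta_m\,E\max_{z\in\mathcal N}\sum_j\zeta_{mzj}. \tag{4.10}
$$

For fixed $m$ and $z$, the variables $\zeta_{mzj}$ are independent and lie in $[0,1]$. From $\theta_m\ge1/(\bar kL)$, (4.2) and (4.4),
$$
\sum_jE\zeta_{mzj}\le\frac{M\bar kL}{G^n}\int h_{S(z,r')}=(r'\bar\omega)^n\le e^{-\epsilon n}.
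$$
By convexity, $e^{\epsilon n\zeta}\le1+e^{\epsilon n}\zeta$ for $\zeta\in[0,1]$. Hence $E\exp(\epsilon n\sum_j\zeta_{mzj})\le e$. Summing over $z$ and applying Jensen's inequality,
$$
E\max_{z\in\mathcal N}\sum_j\zeta_{mzj}\le\frac{1+\log\#\mathcal N}{\epsilon n}\le C_1:=\frac{1+R+\log(33/\epsilon)}{\epsilon}. \tag{4.11}
$$
Equations (4.7), (4.10) and (4.11) give $\pi_2\le2C_1\Xi/\bar k$. Together with (4.9), this yields $\pi\le(1+2C_1)\Xi/\bar k$.

*Several codes.* The region $\Gamma$ is the same for all codes. So the probability that one of at most $k$ codes succeeds is at most
$$
P(X\notin\Gamma)+(1+2C_1)\,\Xi\,k/\bar k .
$$
By (4.1), (4.5) and (4.6), this proves (3.1) with $C=2+2C_1$.

*Part 2.* The permitted distance is now $r=\sqrt{1-\eta}\,k^{1/n}/\omega$. By (4.1), $r^n\le\bar k\bar\omega^{-n}$. Thus every set of volume at most $r^n$ has threshold $\theta=1/(\bar kL)$ in Lemma 1.

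Choose points $t_1,\dots,t_M$ such that the balls $\Gamma_j=S(t_j,n+1)$ are at distance more than $2r$ from one another. Let $Y$ be uniform on $S(0,n)$. Let $J$ and $Z$ be as before, independent of $Y$, and put $X=Y+t_J+Z$. The index $J$ is a function of $X$, and sending it shows that $e_A(M,D)=0$.

Fix a $\bar B_n$-code $(\varphi,\psi,q)$ of size at most $LM$. For $z\in\mathbb R^n$ put
$$
F_z=\Big\{x\in\bigcup_j\Gamma_j:\ q(x)=z,\ |x-z|\le r\Big\}.
$$
These sets are disjoint, so only countably many have positive volume. Each has volume at most $r^n$ and lies in a single ball $\Gamma_{j(z)}$. Consequently
$$
P(X\in F_z\mid Y=y)=\frac1M\,h_{F_z}(y+t_{j(z)}).
$$
Given $Y=y$, success requires $X\in F_z$ for one of the at most $LM$ points $z=\psi(m,y)$. Separate the values of $h_{F_z}$ that are at most $\theta$ from the others. By Lemma 1, the probability of success is at most
$$
L\theta+\frac1{Mn^n}\sum_z\frac{\operatorname{vol}F_z}{\bar k}\le\frac{1+(1+1/n)^n}{\bar k}\le\frac4{\bar k}.
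$$
A union bound and (4.1) give (3.2). □

*Proof of Theorem 6.* Fix an $A_n$-code $c=(\varphi,\psi)$ of size at most $M$. With $\sigma$ as in Lemma 2, put
$$
r_1=\sigma\sqrt{1+a^2}\le\sqrt\lambda,\qquad r_2=\sigma\sqrt{1+b^2},\qquad U_y=\bigcup_jS(\psi(j,y),r_2).
$$
Let $N=[LM]\ge LM/2$. Take a Poisson process on $\mathbb R^n\times[0,\infty)\times\{1,\dots,N\}$ whose intensity is the product of $\operatorname{vol}$, Lebesgue measure and the uniform distribution. We call the three coordinates of a point its position, time and label.

The process defines a $\bar B_n$-code of size $N$. The encoder finds the earliest point with position in $S(x,r_1)$. It lets $q(x)$ be that position and sends the label. The decoder outputs the position of the earliest point that has the received label and lies in $U_y$. Almost surely the process is locally finite, its times are distinct, and every ball contains points of every label. The code is then defined for all $(x,y)$.

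Fix $(x,y)$ on which $c$ succeeds. The position, time $\tau$ and label of the encoder's point are independent. The position is uniform on $S(x,r_1)$, and $\tau$ is exponential with rate $r_1^n$. Lemma 2 with $v=c(x,y)$ gives
$$
P(q(x)\in U_y)\ge\Big(1-\frac1{n\delta^2}\Big)\frac{\sigma^n}{r_1^n}. \tag{4.12}
$$

On this event the decoder outputs $q(x)$, unless an earlier point with the same label lies in $U_y\setminus S(x,r_1)$. The process over that set is independent of the encoder's point. So, given the encoder's point, the probability that no such point exists is at least
$$
\exp(-\tau Mr_2^n/N)\ge\exp(-2\tau r_2^n/L).
$$
The mean of the right side is $r_1^n/(r_1^n+2r_2^n/L)$. Multiplying by (4.12) shows that the random code succeeds on $(x,y)$ at level $\lambda D$ with probability at least $p$.

Now use $k$ independent processes. By Fubini's theorem, the expected probability that all $k$ codes fail is at most $P(c\text{ fails})+(1-p)^k$. Some realization attains this bound. Taking the infimum over $c$ gives (3.4). □

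### B. Proofs of results for $A_n$-codes and $B_n$-codes

Sufficiency is preserved when $k_n$, $L_n$ or $\lambda_n$ is increased, and deficiency is preserved when they are decreased. Finitely many block lengths may be ignored, by using a constant source for them in the lower bounds.

*Proof of Theorem 1.* Since $e^x-1\ge x$, we have $n\omega_n^2\ge2\log(k_nL_n)\to\infty$. For parts 1 and 3 we may assume that $\eta\le1/2$. They then follow by applying Theorem 5 at each large $n$ with one fixed $R$.

For part 2, choose $0<\epsilon<1/4$ with $(1-4\epsilon)^{-2}\le1+\eta$. Let $a_0\le b_0$ be the two square roots in (1.1), and put
$$
\delta=\epsilon\omega_n,\qquad a=\max\{a_0-\delta,0\},\qquad b=b_0-\delta .
$$
Here $b>0$ because $b_0\ge\omega_n/2$. Also $n\delta^2\to\infty$, $1+a^2\le k_n^{2/n}$ and $a+b-2\delta\ge(1-4\epsilon)\omega_n$. So for large $n$, Theorem 6 applies with $\lambda=(1+\eta)k_n^{2/n}\omega_n^{-2}$.

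Put $\xi=e^{-n\delta^2/8}$ and $\nu=1/(n\delta^2)$. Both tend to zero. Since $\delta\le b_0\le3/2$,
$$
1+b^2\le1+b_0^2-\delta^2\le(1+b_0^2)(1-\delta^2/4),
$$
and therefore $(1+b^2)^{n/2}\le k_nL_n\xi$. In the same way $(1+a^2)^{n/2}\le k_n\xi$ if $a_0\ge\delta$. Otherwise $(1+a^2)^{n/2}=1$. In either case (3.3) gives
$$
1/p\le(1+3k_n\xi)/(1-\nu).
$$
The binomial probability $k_np(1-p)^{k_n-1}$ is at most one. Hence
$$
(1-p)^{k_n}\le\frac{1/p-1}{k_n}\le\frac{\nu+3\xi}{1-\nu}\to0,
$$
and (3.4) proves part 2. □

*Proof of Theorem 2.* Under the assumptions, $k_n^{2/n}\to1$ and
$$
\omega_n=(1+o(1))\sqrt{2/n}\,\Big(\sqrt{\log k_n}+\sqrt{\log(k_nL_n)}\Big)\to0 .
$$
Thus $\omega_n^{-2}=(1+o(1))\lambda_n^*$. Apply Theorem 1 with $\eta/2$. □

*Proof of Theorem 3.* Here $k_n^{2/n}\to e^{2\kappa}$ and $\omega_n^2\to4(e^{2\kappa}-1)$. By monotonicity we may assume that $e^{2\kappa}\le3/2$, so that $\omega_n\le3/2$ for large $n$. The limit of $\omega_n^{-2}$ exceeds one exactly when $e^{2\kappa}<5/4$. The limit of $k_n^{2/n}\omega_n^{-2}$ exceeds one when $e^{2\kappa}<4/3$, and is less than one when $e^{2\kappa}>4/3$. Apply Theorem 1 with a small $\eta$. □

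*Proof of Theorem 4.* For part 1, fix $\delta>0$ with $w-2\delta\ge e^\kappa$. Apply Theorem 6 with
$$
a=\sqrt{e^{2\kappa}-1},\qquad b=\sqrt{e^{2(\kappa+\Delta)}-1},\qquad L=e^{n\Delta},\qquad\lambda=1 .
$$
Then $p=(1-o(1))e^{-n\kappa}/3$. For large $n$ and every $M_n$,
$$
e_{\bar B}(e^{n\Delta}M_n,D;k_n)\le e_A(M_n,D)+e^{-n^s/4}.
$$
Since $s>1$, the last term does not affect the error exponent.

For part 2, choose $\gamma>0$ so that $w'=w(\kappa+\gamma,\Delta+2\gamma)<1$. Choose $0<\eta\le1/2$ with $1-\eta\ge w'^2$. Apply part 1 of Theorem 5 with an admissible rate $R_0$ and with
$$
k=e^{n(\kappa+\gamma)},\qquad L=e^{n(\Delta+2\gamma)} .
$$
Then $\omega=w'>0$ for all $n$. The resulting source has $\rho_A(R',D)=\infty$ for all $R'\ge R_0$.

Put $R=R_0+\gamma$. For large $n$ we have $k_n\le k$, and codes of rate at most $R+\Delta$ have size at most $L\lceil e^{nR_0}\rceil$. So (3.1) bounds their probability of success at level $D$.

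For part 3, note that $2\sqrt{e^{2\kappa}-1}\le w<e^\kappa$ implies $e^\kappa<2/\sqrt3<3/2$. Choose $\gamma$ with $w'<e^\kappa$, and choose $\eta$ with $(1-\eta)e^{2\kappa}\ge w'^2$. The same argument now applies with (3.2). □

## V. Concluding remarks

Measured by the number of codes, as proposed in [1], side information at the encoder is worth at most polynomially many codes in lossless coding. Under quadratic distortion its worst-case worth is exponential, with an exponent between two explicit constants. If only a growing but subexponential number $k$ of codes of the same size is available, the exact worst-case price is a distortion factor $(1+o(1))\,n/(8\log k)$.

We have not determined the exponent in Theorem 3 for unconstrained $B_n$-codes. Part 3 of that theorem shows that any improvement on $\frac12\log\frac43$ must use decoders whose output the encoder cannot reproduce.

The source in part 1 of Theorem 5 has memory, and its side information consists of exponentially many vectors. Its rate is independent of $n$, but grows as $\eta\to0$. The worst case over memoryless sources, and the worst case at a prescribed low rate, are not settled here.

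## Appendix A. Proof of Lemma 1

We use the sharp form of Young's inequality, due to Beckner [12] and to Brascamp and Lieb [13]. Let $\alpha,\beta,\gamma\in(0,1)$ satisfy $\alpha+\beta+\gamma=2$. Then, for nonnegative measurable functions on $\mathbb R^n$,
$$
\iint f_1(x)f_2(v)f_3(x-v)\,dx\,dv\le Q^{n/2}\,\|f_1\|_{1/\alpha}\|f_2\|_{1/\beta}\|f_3\|_{1/\gamma}, \tag{A.1}
$$
where
$$
Q=\frac{(1-\alpha)^{1-\alpha}(1-\beta)^{1-\beta}(1-\gamma)^{1-\gamma}}{\alpha^\alpha\beta^\beta\gamma^\gamma}.
$$
Multiplying Lebesgue measure by a constant multiplies both sides by the square of that constant. So (A.1) holds for $\operatorname{vol}$.

Let $a=\sqrt{k^{2/n}-1}$ and $b=\sqrt{(kL)^{2/n}-1}$. Both are positive, and $ab<1$ because $a+b=\omega<2$. Put $c=(1-ab)/\omega>0$, so that $ab+bc+ca=1$. Choose
$$
\alpha=ab+bc=\frac{b(1+a^2)}\omega,\qquad\beta=ab+ac=\frac{a(1+b^2)}\omega,\qquad\gamma=ac+bc=c\,\omega .
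$$
These numbers lie in $(0,1)$ and sum to $2$. Their complements $1-\alpha$, $1-\beta$, $1-\gamma$ are $ac$, $bc$, $ab$. The numerator of $Q$ is therefore $a^\beta b^\alpha c^\gamma$, and
$$
Q=\Big(\frac b\alpha\Big)^\alpha\Big(\frac a\beta\Big)^\beta\Big(\frac c\gamma\Big)^\gamma=\omega^{2(\alpha+\beta-1)}(1+a^2)^{-\alpha}(1+b^2)^{-\beta}. \tag{A.2}
$$

Put
$$
H=\{h_F>\theta_F\},\qquad I=\omega^n\int_Hh_F,\qquad t=\frac{\omega^n\operatorname{vol}F}k .
$$
We must show that $I\le t$. The number $I$ is finite, and we may assume that it is positive. By the definition of $H$,
$$
\frac{\omega^n\operatorname{vol}H}{kL}\le\frac I{kL\,\theta_F}=\frac I{\max\{1,t\}} .
$$
Apply (A.1) to the indicators of $F$, $H$ and $S(0,1)$. With (A.2) this gives
$$
I\le\Big(\frac{\omega^n\operatorname{vol}F}k\Big)^\alpha\Big(\frac{\omega^n\operatorname{vol}H}{kL}\Big)^\beta\le t^\alpha\Big(\frac I{\max\{1,t\}}\Big)^\beta .
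$$
Thus $I^{1-\beta}\le t^\alpha\max\{1,t\}^{-\beta}$. For $t\le1$ the right side is at most $t^{1-\beta}$, because $\alpha+\beta>1$. For $t\ge1$ it is at most $t^{1-\beta}$, because $\alpha<1$. Hence $I\le t$. □

## Appendix B. Proof of Lemma 2

Put $a'=\max\{a-\delta,0\}$ and $b'=\max\{b-\delta,0\}$. Then $\sigma(a'+b')\ge1$. So the segment from $x$ to $v$ contains a point $o$ with $|o-x|\le\sigma a'$ and $|o-v|\le\sigma b'$.

Let $e$ be a unit vector parallel to the segment, chosen arbitrarily if $x=v$. If $|z|\le1$ and $|\langle z,e\rangle|\le\delta$, then
$$
|o+\sigma z-x|^2\le\sigma^2(1+a'^2+2a'\delta)\le\sigma^2(1+a^2).
$$
Likewise $|o+\sigma z-v|^2\le\sigma^2(1+b^2)$. All such points $o+\sigma z$ therefore lie in both balls.

For $Z$ uniform on $S(0,1)$, symmetry gives $E\langle Z,e\rangle^2\le1/n$. By Chebyshev's inequality, the admissible vectors $z$ have volume at least $1-1/(n\delta^2)$. Scaling by $\sigma$ proves the lemma. □
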